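# TTA-MR: Near-Optimal Deterministic Time-to-Accuracy for First/Second-Order Decentralized Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training runs on nodes that differ in the cost of a gradient, the cost of a Hessian, and their distance from one another. Recent methods let each node choose between first-order (FO) and second-order (SO) information to shorten the time-to-accuracy (TTA), but do not say how short it can be. We determine the minimax TTA on every network, up to polylogarithmic factors. The setting is deterministic minimization of a sum of smooth convex functions over a ball of arbitrary dimension $d$. Query times, link latencies and smoothness constants are fixed and known, and arithmetic is free.

When messages total $o(d^2)$ bits, the optimal time is a computation term plus a communication term. The first is obtained by adding the errors that the nodes would incur alone. The second does not depend on second-order information. When messages are unrestricted, the errors still add, after each query is also charged the latency to a best hub. A multi-rate method, TTA-MR, attains both bounds with a node-level FO/SO selection rule. The lower bounds make no span assumption.

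## 1 Introduction

The efficiency of decentralized training is measured by the wall-clock time needed to reach a target accuracy. Curvature can reduce the number of iterations, but a Hessian costs more than a gradient, and the ratio differs across nodes.

TTA-GT (Anonymous, 2026) addresses this tradeoff inside gradient tracking. Each node compares two local TTA scores and applies an FO or an SO direction. The analysis shows that switching preserves linear convergence on strongly convex problems, under conditions on the directions. It does not show that switching saves time. This leaves two questions. What is the least time in which a given heterogeneous network can reach accuracy $\varepsilon$? Can node-level choices attain it?

The difficulty is that a node needs two clocks. Even on one machine, an optimal method takes many gradients per Hessian, and the known one uses nested loops with restarts (Zhang et al., 2026). In a network, the two clocks of every node and the clocks of the links must all drive one accelerated sequence. Synchronizing them makes fast nodes wait, and nesting them multiplies their overheads.

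We answer both questions, up to polylogarithmic factors, for deterministic algorithms on smooth convex problems of unrestricted dimension. Costs are fixed and known, and only queries and latency take time. First, we construct TTA-MR, in which each node is queried at its own rates and the errors add. Second, we prove that it is near-optimal when messages are too short to carry a Hessian, as in TTA-GT (Theorem 1). Third, we prove that it is near-optimal when Hessians can be shared (Theorem 2). Examples show polynomial gains over using a single query type and over synchronized rounds.

## 2 Related Work

**Decentralized complexity.** Arjevani & Shamir (2015) and Scaman et al. (2017) prove communication lower bounds for span-type algorithms by splitting a chain function between distant nodes. Tyurin & Richtárik (2024) and Tyurin (2026) study optimal time for stochastic first-order methods on heterogeneous networks. We use their ideas of splitting a chain and electing a hub. DISH (Niu & Wei, 2024) and TTA-GT mix FO and SO updates across nodes, without matching time bounds.

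**Lazy Hessians.** With a Hessian at every step, the optimal convex complexity is $\Theta(\varepsilon^{-2/7})$ (Monteiro & Svaiter, 2013; Arjevani et al., 2019; Carmon et al., 2022). Doikov et al. (2023) analyze the reuse of Hessians. The closest result is that of Zhang et al. (2026), who obtain $\tilde\Theta(m+m^{1/7}\varepsilon^{-2/7})$ for one function when a Hessian costs $m$ gradients. Our SO score is their rate. The weighted probe points in Section 4.3, the curvature comparison in Lemma 2, and the block chain behind Lemma 4 appear in their work. Our addition is to attain that rate at all nodes simultaneously, each with its own costs, and to determine the effect of the network.

**Multi-rate methods.** Gradient sliding (Lan, 2016) queries two summands at different rates. Kamzolov et al. (2020) extend it to tensor methods of equal order and leave the optimal combination of different orders open. Zhang & Jaillet (2025) mix proximal terms from several time scales in a first-order primal-dual method. Our hub uses such a mixture, together with a damping of step weights related to that of Carmon et al. (2022). These methods do not assign separate gradient and Hessian rates to a summand.

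## 3 Problem Setup

### 3.1 Decentralized Model

There are $n$ nodes on a connected undirected graph with positive link latencies. Let $\delta_{ij}$ be the shortest-path latency and $\delta_{\max}$ its maximum. The problem is

$$\min_{x\in X}F(x):=\sum_{i=1}^n f_i(x),\qquad X=\{x\in\mathbb R^d:\|x\|\le R\}.$$

The usual factor $1/n$ is absorbed into the $f_i$.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and twice continuously differentiable, with

$$\nabla^2f_i\preceq L_iI,\qquad \|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M_i\|x-y\|,$$

where $L_i<\infty$ and $M_i\in[0,\infty]$. Also $\|\nabla f_i(0)\|\le G$ for a fixed $G\ge\max_iL_iR+2\varepsilon/R$.

The constant $G$ affects only the word length of messages. We write

$$L=\sum_iL_i,\qquad \Lambda=\log_2(4+n+LR^2/\varepsilon),\qquad \|v\|_A^2=v^\top Av.$$

The letter $C$ denotes absolute constants.

### 3.2 Candidate Queries

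Node $i$ accesses only $f_i$, one query at a time. An FO query returns the value and gradient after time $a_i>0$. An SO query also returns the Hessian and takes time $b_i\in[a_i,\infty]$.

### 3.3 Runtime Model and TTA Metric

Nodes work in parallel, and a message crosses a link in that link's latency. All other computation is free, including products with a stored Hessian. Algorithms are deterministic and know the graph and all constants.

A time $T$ is *achievable* if, for every $d$, some algorithm has a designated node output by time $T$ a point $\hat x\in X$ with $F(\hat x)-\min_XF\le\varepsilon$, on every instance. We consider two regimes.

- **Shared Hessians.** Messages are unrestricted. The infimum of achievable times is $T^\star_{\rm sh}$.
- **Local Hessians.** The algorithms use $o(d^2)$ bits as $d\to\infty$ with all other parameters fixed. The infimum is $T^\star_{\rm loc}$.

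An algorithm uses $B$ bits if its log of messages, including sending times, takes at most $2^B$ values as the instance varies.

## 4 Method: TTA-MR

### 4.1 Local Scores and FO/SO Selection

For query times $a\le b$ and a deadline $T$, node $i$ has two scores:

$$e_i^{\rm FO}=L_iR^2\Big(\frac aT\Big)^2,\qquad e_i^{\rm SO}=M_iR^3\Big(\frac aT\Big)^3\Big(\frac bT\Big)^{1/2}.$$

The first is set to $\infty$ if $a>T$, and the second if $b>T$. Let $e_i(a,b;T)$ be their minimum, and define

$$\mathcal T_{\rm comp}=\inf\Big\{T:\sum_ie_i(a_i,b_i;T)\le\varepsilon\Big\},\qquad 
\mathcal T_{\rm comm}=\delta_{\max}+R\sqrt{\frac{\min_o\sum_iL_i\delta_{io}^2}{\varepsilon}},$$

$$\mathcal T_{\rm sh}=\min_o\,\inf\Big\{T:\sum_ie_i(a_i+\delta_{io},\,b_i+\delta_{io};T)\le\varepsilon\Big\}.$$

The method sets $T=2(\mathcal T_{\rm comp}+\mathcal T_{\rm comm})$ in the local regime and $T=2\mathcal T_{\rm sh}$ in the shared regime. The corresponding minimizing node $o$ is the *hub*.

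Fix a large absolute constant $C_0\ge10$. Let $J\ge2$ be the least integer with $S:=2^J\ge2C_0J^3(1+\sqrt{LR^2/\varepsilon})$, so that $J=O(\Lambda)$. Let $Q$ be the power of two in $[C_0J^3,2C_0J^3)$. For $0\le t\le T$, let $k(t)$ be the least power of two that is at least $QT/t$, capped at $S$. Then

$$Q\le k(t)\le S,\qquad t\le 2QT/k(t),\qquad LR^2/S^2\le\varepsilon/Q^2.\tag{1}$$

Node $i$ uses the following parameters.

| Regime | $a$ | $b$ | $P_i$ |
|---|---|---|---|
| Local | $a_i$ | $b_i$ | $k(\delta_{io})$ |
| Shared | $a_i+\delta_{io}$ | $b_i+\delta_{io}$ | $S$ |

**Selection rule.** If $e_i^{\rm SO}<e_i^{\rm FO}$ and $k(a)<P_i$, node $i$ selects SO, with gradient rate $N_i=k(a)$ and Hessian rate $H_i=k(b)$. Otherwise it selects FO, with $N_i=\min\{k(a),P_i\}$.

Apart from the common parameters, the rule uses only the node's own constants and its latency to the hub.

### 4.2 Multi-Rate Hub Update

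A *stage* starts from $x_0\in X$ with objective gap at most $\Delta$. It produces points $z_t\in X$ and weights $\alpha_t\in[0,1/S]$ for $t=1,\dots,S$. Put

$$\mu_t=1+\sum_{s\le t}\alpha_s,\qquad x_t=\frac{x_0+\sum_{s\le t}\alpha_sz_s}{\mu_t}.$$

For each $k\in\{2,4,\dots,S\}$, split the steps into $k$ equal intervals, called *$k$-blocks*. The *center* $c_t^k$ of the $k$-block containing $t$ is the unweighted mean of $z$ over the preceding $k$-block, or $0$ for the first block. Define

$$d_t(z)=\sum_k\frac kS\|z-c_t^k\|^2,\qquad \kappa=\frac{\Delta}{5JR^2},\qquad \sigma^2=\frac{48JR^2}{S}.$$

Before step $t$, the rule of node $i$ supplies two vectors $p_{i,t}$ and $r_{i,t}$. Let

$$z_t(\alpha)=\arg\min_{z\in X}\Big\{\sum_i\langle\alpha p_{i,t}+r_{i,t},z\rangle+\frac\kappa2d_t(z)\Big\}.\tag{2}$$

This is a projection onto $X$ and is continuous in $\alpha$. The hub chooses the weight as follows and sets $z_t=z_t(\alpha_t)$.

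- If $d_t(z_t(1/S))\le\sigma^2$, then $\alpha_t=1/S$.
- Otherwise, if $d_t(z_t(0))\ge\sigma^2$, then $\alpha_t=0$.
- Otherwise, $\alpha_t$ is the least positive solution of $d_t(z_t(\alpha))=\sigma^2$.

A step is *active* if $\alpha_t>0$. Every active step is predictable at all rates:

$$\|z_t-c_t^k\|\le\rho_k:=R\sqrt{48J/k}\qquad\text{for all }k.\tag{3}$$

### 4.3 Node Level Rules

We drop the node index. The hub keeps all state and asks the nodes only for derivatives and Hessian products.

**Averaging rule.** The rule takes a convex function $q$, a rate $k$, and a window of consecutive $k$-blocks. The window may start with some initial mass, and each step adds mass $\alpha_t$ at $z_t$. If it holds total mass $\mu$ with mean $x$ at the start of a block, then throughout that block

$$y_t=\frac{\mu x+c_t^k/k}{\mu+1/k},\qquad p_t=\nabla q(y_t).$$

This is the usual extrapolation step of accelerated gradient methods (Nesterov, 1983).

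**FO rule.** Apply the averaging rule to $f$ at rate $N$ over the whole stage, with initial mass $1$ at $x_0$. Set $r_t=0$.

**SO rule.** Call the $H$-blocks *epochs* and the $N$-blocks *rounds*. Put

$$h=1/N,\qquad h_0=10\sqrt J\,h,\qquad \rho=\rho_H,\qquad K=2J.$$

For $0\le j\le K$, let $o_j=\frac14-\frac j{8K}$. Let $\omega_j=2^{-j-1}$ for $j<K$ and $\omega_K=2^{-K}$, so that $\sum_j\omega_j=1$.

To *relay* a quadratic over a window means to apply the averaging rule to it at rate $P$ with no initial mass. We write $\bar\alpha$ for the window's total weight, and $\bar z,\bar y$ for the $\alpha$-weighted means of $z_t,y_t$ over it. A window of weight zero changes no state.

Consider an epoch with center $c$ that starts from the hub state $(\mu,x)$.

1. *Newton phase.* Let $\eta=h_0/(\mu+h_0)$ and $\phi(z)=f(x+\eta(z-x))/\eta$. Query $A=\nabla^2f(x+\eta(c-x))$. Let $q_0$ be the second-order Taylor polynomial of $\phi$ at $c$, which has Hessian $\eta A$. Relay $q_0$ until a round ends with accumulated weight at least $h_0/2$, or the epoch ends. With the resulting $\bar\alpha_0,\bar z_0,\bar y_0$, set
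$$\xi=x+\eta(\bar z_0-x),\qquad\gamma=\bar\alpha_0\eta,\qquad v=\bar y_0,\qquad Y=0,\qquad m=0.$$

2. *Gradient phase.* In each remaining round, with center $c'$, set
$$\varrho=\|v-c'\|+\rho_N,\qquad \nu=\frac{\varrho^2}{600Jh\rho^2},\qquad Y^\circ=Y+h(v-\xi),\qquad m^\circ=m+h(1+\nu).$$
Query gradients at $w_j=\xi+Y^\circ/(m^\circ+o_j)$, and let $g=\sum_j\omega_j\nabla f(w_j)$. Relay
$$q(z)=\langle g,z\rangle+\frac\gamma{2h}\|z-v\|_A^2$$
over the round. Then update
$$Y\leftarrow Y+\bar\alpha(\bar z-\xi),\qquad m\leftarrow m+\bar\alpha(1+\nu),\qquad v\leftarrow v+\frac{\bar\alpha}h(\bar y-v).$$

3. *Correction.* At the end of the epoch, use one gradient to compute $\zeta=\bar\alpha_0\nabla(\phi-q_0)(v)$, with $\zeta=0$ if $\bar\alpha_0=0$. Set $r_t=H\zeta/S$ throughout the next epoch. In the first epoch $r_t=0$.

In the local regime $A$ stays at its node, which returns one product per $P$-block. In the shared regime $A$ is sent to the hub.

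**Algorithm 1 (TTA-MR).**

1. Each node selects its rule and rates.
2. The hub sets $x_0\in\arg\min_{x\in X}\langle\nabla F(0),x\rangle$ and $\Delta=LR^2+\varepsilon$.
3. While $\Delta>\varepsilon$, run a stage, then set $x_0\leftarrow x_S$ and $\Delta\leftarrow4\Delta/5$.
4. Output $x_0$.

## 5 Convergence Analysis

The analysis rests on an inequality for a single node. It holds along every path satisfying (3), so it is unaffected by the other nodes' choices.

**Proposition 1 (Node guarantee).** *Let $f$ satisfy Assumption 1 with constants $L_i,M_i$. Let $2\le H\le N\le P\le S$ be powers of two with $N\ge10\sqrt J$. For every path with $z_t\in X$ and $\alpha_t\in[0,1/S]$ that satisfies (3) at its active steps, and every $u\in X$,*

$$\mu_S\big(f(x_S)-f(u)\big)-\big(f(x_0)-f(u)\big)\le\sum_t\langle\alpha_tp_t+r_t,z_t-u\rangle+CJ^5\ell\Big(1+\frac V{JR^2}\Big),$$

*where $V=\sum_td_t(z_t)$ and*

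$$\ell=\frac{L_iR^2}{N^2}\ \text{ for the FO rule},\qquad \ell=\frac{M_iR^3}{N^3\sqrt H}+\frac{L_iR^2}{P^2}\ \text{ for the SO rule}.$$

The main obstacle is that $A$ changes between epochs, so the terms $\|v-u\|_A^2$ do not telescope across them. The Newton phase removes this obstacle. It extracts the initial term from the curvature of $f$ itself, and the correction $\zeta$ absorbs the final one.

**Theorem 1 (Local Hessians).** *Under Assumption 1, in the deterministic model of Section 3, every network satisfies*

$$\frac{\mathcal T_{\rm comp}+\mathcal T_{\rm comm}}{C\Lambda^{3/2}}\le T^\star_{\rm loc}\le C\Lambda^6(\mathcal T_{\rm comp}+\mathcal T_{\rm comm}).$$

*Algorithm 1 attains the upper bound with $O(d\log d)$ bits, where the constant depends on the other parameters.*

**Theorem 2 (Shared Hessians).** *Under the same assumptions,*

$$\frac{\mathcal T_{\rm sh}}{C\Lambda^{3/2}}\le T^\star_{\rm sh}\le C\Lambda^6\,\mathcal T_{\rm sh}.$$

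*Algorithm 1 attains the upper bound.*

In Theorem 1, a slow node contributes only its own score. The term $\mathcal T_{\rm comm}$ contains none of $a_i,b_i,M_i$. Thus, in the worst case and up to logarithms, local curvature saves query time but cannot save latency, even if Hessians are as cheap as gradients. In Theorem 2, latency enters the SO score, so curvature can save both.

## 6 Examples

Let $R=\varepsilon=1$, let $m$ be large, and join two nodes by a link of latency $1$. Take

$$(a_1,b_1,L_1,M_1)=(1,m^7,m^{20},m^{21}),\qquad(a_2,b_2,L_2,M_2)=(m^7,m^7,1,\infty).$$

Theorem 1 gives the following times, up to logarithmic factors.

| Algorithms allowed | Change of parameters | Time |
|---|---|---|
| All | none | $m^7$ |
| FO queries only | $b_i=\infty$ | $m^{10}$ |
| SO queries only | $a_i=b_i$ | $m^{13}$ |
| Synchronized rounds, one query per node | $a_1=a_2$ | at least $m^{13}$ |

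The last row holds for every rule that switches between FO and SO queries. If node 2 is instead a copy of node 1, the optimal time is $m^{10}$ with local Hessians and $m^7$ with shared Hessians.

## 7 Conclusions

Node-level FO/SO selection attains the deterministic minimax TTA for smooth convex problems, up to polylogarithmic factors, once nodes run at their own rates. The model does not cover randomized algorithms, congestion, costs that vary in time, or the cost of arithmetic. We have not optimized the logarithmic factors.

## A Proof of Proposition 1

Write $M=M_i$ and $D(x,w)=f(x)-f(w)-\langle\nabla f(w),x-w\rangle$. For the SO rule we may assume $M<\infty$. All points $c_t^k,y_t,\xi,v,w_j$ are convex combinations of points of $X$, so they lie in $X$.

### A.1 The Averaging Rule

**Lemma 1.** *Let $q$ be convex with $\nabla^2q\preceq\lambda I$. Suppose the averaging rule at rate $k$ takes the mass and mean from $(\mu,x)$ to $(\mu',x')$. Then*

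$$\mu'q(x')-\mu q(x)\le\sum_t\alpha_t\big[q(y_t)+\langle\nabla q(y_t),z_t-y_t\rangle\big]+48J^2\lambda R^2/k^2.$$

*Proof.* Consider one block, with initial state $(\mu,x)$, center $c$ and query point $y$. In this proof put $h=1/k$, $\eta=h/(\mu+h)$ and $\theta=\sum_t\alpha_t/h\le1$.

The state after the block is obtained by merging mass $(1-\theta)\mu$ at $x$ with masses $(\alpha_t/h)(\mu+h)$ at the points $y+\eta(z_t-c)$. By Jensen's inequality, $\mu q(x)$ increases by at most

$$\sum_t\frac{\alpha_t}h\big[(\mu+h)q(y+\eta(z_t-c))-\mu q(x)\big].$$

Let $l$ be the tangent of $q$ at $y$. We have $q(x)\ge l(x)$, and smoothness and (3) bound the other value. The bracket is therefore at most $h\,l(z_t)+h\lambda\eta\rho_k^2/2$.

Suppose the window has gained weight $s$ before this block and gains $s'\le h$ in it. Then $s'\eta\le2h\int_s^{s+s'}dr/(r+h)$. The total gain is at most $1$, so these terms sum to at most $2h\ln(1+k)\le2J/k$. Substituting $\rho_k^2=48JR^2/k$ finishes the proof. ∎

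By convexity, the bracket in Lemma 1 is at most $q(u)+\langle p_t,z_t-u\rangle$. This proves Proposition 1 for the FO rule.

For a quadratic, that bracket equals $q(u)+\langle p_t,z_t-u\rangle-\frac12\|y_t-u\|^2_{\nabla^2q}$. In the SO rule, $\bar\alpha_0\le h_0/2+h\le h_0$ and $\eta\le h_0$. Hence every relayed quadratic has $\|\nabla^2q\|\le100JhL_i$, and every relay window satisfies

$$\bar\alpha\,[q(\bar z)-q(u)]\le\sum_t\alpha_t\langle p_t,z_t-u\rangle-\frac{\bar\alpha}2\|\bar y-u\|^2_{\nabla^2q}+\Xi,\qquad\Xi:=\frac{CJ^3L_iR^2}{NP^2}.\tag{4}$$

### A.2 Curvature Estimate

The next comparison follows the proof of Lemma 4.6 of Zhang et al. (2026).

**Lemma 2.** *If $w=(1-1/\beta)w'+\xi/\beta$ with $\beta\ge1$, then for every $s>0$,*

$$\nabla^2f(w)\preceq\beta\Big[\nabla^2f(\xi)+\Big(\frac{2D(\xi,w')}{s^2}+Ms\Big)I\Big].$$

*Proof.* For a unit vector $e$, convexity gives

$$f(w\pm se/\beta)\le(1-1/\beta)f(w')+f(\xi\pm se)/\beta.$$

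Average over the two signs and expand at $w$ and at $\xi$. Then subtract $f(w)\ge f(w')+\langle\nabla f(w'),\xi-w'\rangle/\beta$. The result is

$$\frac{s^2}{2\beta^2}e^\top\nabla^2f(w)e\le\frac1\beta\Big[D(\xi,w')+\frac{s^2}2e^\top\nabla^2f(\xi)e+\frac{Ms^3}3\Big].\qquad∎$$

### A.3 Variation Within an Epoch

For a round of the gradient phase, let $\theta=\bar\alpha/h\in[0,1]$.

**Lemma 3.** *Throughout an epoch, $\|v-c\|\le4\rho$. Rounds with $\theta>0$ have $\varrho\le11\rho$. Summing over the gradient phase,*

$$\sum\theta\varrho^2\le150J\rho^2,\qquad\text{and hence}\qquad\sum\bar\alpha\nu\le\tfrac14.$$

*Proof.* For active $t$, the point $y_t$ is a convex combination of active points of its window and of $c_t^P$. The latter is within $\rho_P\le\rho_N$ of $z_t$. Thus $\|\bar y_0-c\|\le2\rho$, and a round with $\theta>0$ has $\|\bar y-c'\|\le2\rho_N$ and $\|\bar z-c'\|\le\rho_N$.

By (3), its $\bar y$ therefore lies within $4\rho_k$ of the center of any $k$-block containing the round. Since $v$ is a convex combination of such points and $\bar y_0$, we get $\|v-c\|\le4\rho$ and

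$$\varrho\le\|v-\bar y\|+3\rho_N\le11\rho.$$

Now fix the path and mark each round independently with its probability $\theta$. At the start of a round, $v$ is the expectation of $\bar y$ over the last earlier marked round, with $\bar y_0$ used if there is none. List $\bar y_0$ followed by the marked values of $\bar y$. By Jensen's inequality, $\sum\theta\|v-\bar y\|^2$ is at most the expected sum of squared successive differences in this list.

The first difference contributes at most $64\rho^2$. Assign each later pair to the smallest block containing both rounds. A block receives at most one pair, because that pair straddles its midpoint. A $k$-block contributes at most $64\rho_k^2$.

The $k$-blocks of one epoch satisfy $\sum\rho_k^2=\rho^2$, and at most $J-1$ rates occur. So $\sum\theta\|v-\bar y\|^2\le64J\rho^2$, and

$$\sum\theta\varrho^2\le128J\rho^2+18\rho^2\le150J\rho^2.\qquad∎$$

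### A.4 Recursion Over One Epoch

Assume $\bar\alpha_0>0$, since otherwise the state does not change. The Hessian of $\phi$ is $M\eta^2$-Lipschitz.

**Newton phase.** Let $\theta_0=\bar\alpha_0/h_0$ and $m_\xi=\theta_0(\mu+h_0)=\bar\alpha_0/\eta$. The hub state after this phase is obtained by merging mass $(1-\theta_0)\mu$ at $x$ with mass $m_\xi$ at $\xi$.

We have $m_\xi f(\xi)=\bar\alpha_0\phi(\bar z_0)$, and convexity gives $\bar\alpha_0\phi(u)\le\theta_0\mu f(x)+\bar\alpha_0f(u)$. Using (4) and $\|\bar z_0-c\|\le\rho$,

$$\begin{aligned}m_\xi f(\xi)-\theta_0\mu f(x)-\bar\alpha_0f(u)&\le\bar\alpha_0[\phi(\bar z_0)-\phi(u)]\\&\le\sum_t\alpha_t\langle p_t,z_t-u\rangle-\frac\gamma2\|\bar y_0-u\|_A^2+\bar\alpha_0(q_0-\phi)(u)+Mh_0^3\rho^3+\Xi.\end{aligned}\tag{5}$$

If a gradient phase follows, then $\theta_0\ge1/2$. Since $1\le\mu\le2$ and $h_0\le1$,

$$m_\xi\ge\tfrac12,\qquad\gamma\ge h_0^2/6\ge16Jh^2.\tag{6}$$

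**Gradient phase.** Define

$$\Phi(Y,m)=\sum_j\omega_j(m+o_j)\Big[f\Big(\xi+\frac Y{m+o_j}\Big)-f(\xi)\Big].$$

This is a sum of perspective functions, so it is jointly convex, and $\Phi(0,0)=0$. Its gradient at $(Y^\circ,m^\circ)$ is $(g,-\bar D)$, where $\bar D=\sum_j\omega_jD(\xi,w_j)$.

Take a round with $\theta>0$. Put $e=\bar z-v$, so that $\|e\|\le\varrho$, and put $m_j=m^\circ+o_j\ge1/8$. The updated pair is

$$(Y^+,m^+)=(1-\theta)(Y,m)+\theta(Y^\circ+he,m^\circ).$$

Convexity gives

$$\Phi(Y^+,m^+)-\Phi(Y,m)\le\theta\big[h\langle g,\bar z-\xi\rangle-h(1+\nu)\bar D+\mathcal E\big],$$

where $\mathcal E=\sum_j\omega_jm_jD(w_j+he/m_j,w_j)$. Averaging the tangents at the $w_j$ gives $f(u)\ge f(\xi)-\bar D+\langle g,u-\xi\rangle$. Therefore

$$\Phi(Y^+,m^+)-\Phi(Y,m)+\bar\alpha[f(\xi)-f(u)]\le\bar\alpha\langle g,\bar z-u\rangle+\theta(\mathcal E-h\nu\bar D).\tag{7}$$

To bound $\mathcal E$, apply Lemma 2 to $(w_j,w_{j+1})$ for $j<K$, with $\beta=m_j/(m_j-m_{j+1})=8Km_j$ and $s=140Jh\rho$. For $j=K$, use $\nabla^2f(w_K)\preceq\nabla^2f(\xi)+2MRI$ and $\omega_KR\le h\rho$. Also $\omega_j\le2\omega_{j+1}$ and $\nabla^2f(\xi)\preceq A+Mh_0\rho I$. Together these give

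$$\sum_j\frac{\omega_j}{m_j}\nabla^2f(w_j)\preceq16J\Big[A+\Big(\frac{4\bar D}{s^2}+CJMh\rho\Big)I\Big].$$

Taylor's theorem and $\varrho\le11\rho$ now yield

$$\mathcal E\le8Jh^2\|e\|_A^2+\frac{32Jh^2\varrho^2}{s^2}\bar D+CJ^2Mh^3\rho\varrho^2\le\frac\gamma2\|e\|_A^2+h\nu\bar D+CJ^2Mh^3\rho\varrho^2.$$

The last step uses (6) and $32\cdot600\le140^2$.

Next, (4) and convexity of $\|\cdot-u\|_A^2$ give

$$\bar\alpha\langle g,\bar z-u\rangle+\frac{\theta\gamma}2\|e\|_A^2\le\sum_t\alpha_t\langle p_t,z_t-u\rangle+\frac\gamma2\big(\|v-u\|_A^2-\|v^+-u\|_A^2\big)+\Xi.$$

So the left side of (7) is at most

$$\sum_t\alpha_t\langle p_t,z_t-u\rangle+\frac\gamma2\big(\|v-u\|_A^2-\|v^+-u\|_A^2\big)+CJ^2Mh^3\rho\,\theta\varrho^2+\Xi.\tag{8}$$

**Merging.** Let $\tau$ be the weight of the gradient phase, and let $Y,m,v$ now denote the final values. By Lemma 3 and (6),

$$\sum_j\omega_j(m+o_j)\le\tau+\tfrac12\le\tau+m_\xi.$$

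Place mass $\omega_j(m+o_j)$ at $\xi+Y/(m+o_j)$, the rest of $\tau+m_\xi$ at $\xi$, and mass $(1-\theta_0)\mu$ at $x$. Their total mass and mean form the hub state $(\mu',x')$ at the end of the epoch. Hence

$$\mu'f(x')\le(1-\theta_0)\mu f(x)+(m_\xi+\tau)f(\xi)+\Phi(Y,m).$$

This also holds when there is no gradient phase. Add (5), sum (8), and use Lemma 3. Up to one term $\Xi$ per window,

$$\begin{aligned}\mu'(f(x')-f(u))-\mu(f(x)-f(u))\le{}&\sum_t\alpha_t\langle p_t,z_t-u\rangle+CJ^3Mh^3\rho^3\\&+\bar\alpha_0\Big[q_0(u)-\frac\eta2\|v-u\|_A^2-\phi(u)\Big].\end{aligned}$$

In the bracket, the first two terms equal $q_0(v)+\langle\nabla q_0(v),u-v\rangle$. Bounding $\phi(u)$ below by its tangent at $v$ shows that the last line is at most

$$\bar\alpha_0(q_0-\phi)(v)+\langle\zeta,v-u\rangle\le CMh_0^3\rho^3+\langle\zeta,v-u\rangle.$$

Moreover $\|\zeta\|\le8Mh_0^3\rho^2$.

### A.5 Summation Over Epochs

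Let $c_1=0$, and let $c_{l+1}$ be the unweighted mean of $z$ over epoch $l$. Jensen's inequality gives $\sum_l\|c_{l+1}-c_l\|^2\le V$. For $l<H$,

$$\langle\zeta_l,v_l-u\rangle=\sum_{t\in\text{epoch }l+1}\langle r_t,z_t-u\rangle+\langle\zeta_l,v_l-c_{l+2}\rangle.$$

Here $\|v_l-c_{l+2}\|\le4\rho+\|c_{l+1}-c_l\|+\|c_{l+2}-c_{l+1}\|$. For $l=H$, use $\|v_H-u\|\le2R$. By Cauchy–Schwarz, the leftover terms total at most

$$8Mh_0^3\rho^2\big(4H\rho+2\sqrt{HV}+2R\big)\le\frac{CJ^3MR^3}{N^3\sqrt H}\Big(1+\frac V{JR^2}\Big).$$

The $H$ terms $CJ^3Mh^3\rho^3$ total at most $CJ^{9/2}MR^3/(N^3\sqrt H)$. There are at most $N$ windows, so the terms $\Xi$ total at most $CJ^3L_iR^2/P^2$. This proves Proposition 1. ∎

## B Proof of the Upper Bounds

**Total error.** If $k(a)\ge P_i$, node $i$ selects FO and $\ell_i=L_iR^2/P_i^2$. Otherwise its gradient and Hessian rates are not capped, and it uses the smaller score. In both cases

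$$\ell_i\le e_i(a,b;T)/Q^2+L_iR^2/P_i^2.$$

The scores sum to at most $\varepsilon$. By (1), and by $T\ge\mathcal T_{\rm comm}$ in the local regime, $\sum_iL_iR^2/P_i^2\le2\varepsilon/Q^2$. Hence $CJ^5\sum_i\ell_i\le\varepsilon/20$ when $C_0$ is large.

**Contraction.** Let $u$ minimize $F$ on $X$. The optimality condition of (2) gives

$$\sum_i\langle\alpha_tp_{i,t}+r_{i,t},z_t-u\rangle\le\frac\kappa2\sum_k\frac kS\big(\|c_t^k-u\|^2-\|z_t-u\|^2\big)-\frac\kappa2d_t(z_t).$$

The mean of $\|z_t-u\|^2$ over a block is at least the squared distance from the next center to $u$. The first sum therefore telescopes for each $k$, and the total over $t$ is at most $\frac\kappa2(JR^2-V)$.

Sum Proposition 1 over the nodes, and allow an additional $\varepsilon/20$ for rounding. Since $\varepsilon\le\Delta$,

$$\mu_S\big(F(x_S)-F(u)\big)+\frac{\Delta V}{20JR^2}\le\frac65\Delta.$$

Thus $V\le24JR^2$. Every step with $\alpha_t<1/S$ has $d_t(z_t)\ge\sigma^2$, so there are at most $S/2$ such steps. It follows that $\mu_S\ge3/2$, and the new gap is at most $4\Delta/5$.

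Smoothness and convexity bound the initial gap by $LR^2/2$, plus at most $\varepsilon$ for rounding. So $O(J)$ stages suffice.

**Time.** By (1), the work that a node does at the boundary of one of its $k$-blocks takes time $O(JQT/k)$, including communication. This work is at most $K+1$ gradients for a round, one Hessian and one gradient for an epoch, and one product for a $P$-block. In the shared regime the hub computes the products itself.

Nodes work in parallel. The hub therefore waits $O(JQT/k)$ at a boundary whose longest block has rate $k$, and there are at most $k+1$ such boundaries. A stage takes time $O(J^2QT)$, and initialization takes $O(T)$. The total is $O(\Lambda^6T)$.

**Bits.** In the local regime, pad all waiting times to a fixed schedule. Messages are query points, gradients, and inputs and outputs of Hessian products. Their number and norms are bounded independently of $d$.

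Round every message to Euclidean accuracy $\varepsilon'$. Each $p_{i,t}$ and $r_{i,t}$ then differs by $O(\varepsilon')$ from the exact vector defined by the realized path, with a constant independent of $d$. This uses $M_i<\infty$ at SO nodes.

Proposition 1 applies to the exact vectors, and the hub inequality applies to the rounded ones. The discrepancy is at most $\varepsilon/20$ for some $\varepsilon'>0$ independent of $d$. So $O(\log d)$ bits per coordinate suffice. ∎

## C Proof of the Lower Bounds

Let $T$ be achievable. Every node $i$ must be able to finish a query and influence the output node by time $T$. Otherwise, set the other functions to zero and $f_i(x)=\pm2\varepsilon x_1/R$. The output is the same for both signs, and one sign gives error at least $2\varepsilon$. Hence

$$a_i\le T\ \text{ for all }i,\qquad\delta_{\max}\le2T.\tag{9}$$

For $0<\tau\le T$, *slot $k$* is the time interval $[(k-1)\tau,k\tau)$. Symbols other than those of Sections 3 and 4.1 are defined afresh below.

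### C.1 A Chain With Node-Specific Blocks

Let $W_i(\tau)=e_i(\tau,\max\{\tau,b_i\};T)$.

**Lemma 4.** *Let $I_0,I_1$ be sets of nodes, possibly overlapping, with $\min\{a_i,a_j\}+\delta_{ij}\ge\tau$ for all $i\in I_0$ and $j\in I_1$. In either regime,*

$$\min_{s\in\{0,1\}}\sum_{i\in I_s}W_i(\tau)\le C\varepsilon.$$

*Proof.* **Construction.** Let $N$ be the power of two in $[4T/\tau,8T/\tau)$. For orthonormal vectors $v_1,\dots,v_N$, define the links

$$y_1=R/\sqrt N-\langle v_1,x\rangle,\qquad y_k=\langle v_{k-1}-v_k,x\rangle\quad(k\ge2).$$

Let $\Psi(y)=\frac12\big(\sqrt{1+\|y\|^2}-1\big)^2$. It satisfies $0\preceq\nabla^2\Psi\preceq I$, and its third derivative is bounded by an absolute constant. Its value, gradient and Hessian vanish at $0$.

Take a power of two $m\le N/2$ and a parity $s$. Split the links of parity $s$ into $H=N/(2m)$ consecutive groups $\mathcal B$ of size $m$. Define

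$$g_{s,m}=\frac1H\sum_{\mathcal B}\Psi\Big(\frac{N\sqrt H}Ry_{\mathcal B}\Big),\qquad g_{s,\infty}=\frac{N^2}{R^2}\sum_{k\equiv s}y_k^2.$$

Both have Hessian norm at most $4N^2/R^2$. The Hessian of the first is $(CN^3\sqrt H/R^3)$-Lipschitz, and that of the second is constant.

Suppose $\sum_{k\equiv s}|y_k|\ge R/(2\sqrt N)$. By Cauchy–Schwarz, $g_{s,\infty}\ge1/2$, and the arguments of $\Psi$ have mean norm at least $1/\sqrt2$. Jensen's inequality then gives $g_{s,m}\ge1/40$.

If $b_i>T$, let $m_i=\infty$. Otherwise let $m_i$ be the largest power of two with $(2m_i-1)\tau\le b_i$, or $1$ if there is none. In the finite case, $m_i\le N/2$ and $N/(2m_i)\le16T/\max\{\tau,b_i\}$. Set

$$f_i=c_1W_i(\tau)\sum_{s:\,i\in I_s}g_{s,m_i}.$$

These functions satisfy Assumption 1 for a small absolute $c_1>0$. They are nonnegative and all vanish at $(R/\sqrt N)\sum_kv_k\in X$, which also gives $\|\nabla f_i(0)\|\le L_iR$.

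**Adversary.** Take $d>N+\sum_i(T/a_i+1)+1$. We choose $v_k$ orthogonal to the earlier vectors, to all points queried before slot $k$, and to all points queried in slot $k$ by nodes of $I_{(k+1)\bmod2}$. We must check that these points are determined by $v_1,\dots,v_{k-1}$.

Consider a query in slot $k$ by a node of $I_s$, and let $k'\in\{k-1,k\}$ have parity $s$. The query point is orthogonal to $v_l$ for all $l>k'$. So all links of parity $s$ beyond $k'$ vanish there. The value and gradient of $g_{s,m}$ then depend only on $v_1,\dots,v_{k'}$. For finite $m$, its Hessian depends only on $v_1,\dots,v_{k'+2m-2}$.

If $2\le m_i<\infty$, an SO answer arrives after slot $k+2m_i-2$ has ended. If $m_i=\infty$, it does not arrive by time $T$. Thus an answer arriving in slot $k$ depends only on $v_1,\dots,v_k$. It involves $v_k$ only if it answers a query made in that slot by a node of $I_{k\bmod2}$. By hypothesis, such an answer cannot influence $I_{(k+1)\bmod2}$ within the slot. The choice of $v_k$ is therefore well defined, by induction.

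The output $\hat x$ appears before slot $N$, so we may also take $v_N\perp\hat x$. Then $\sum_ky_k=R/\sqrt N$ at $\hat x$, and one parity has $\sum_{k\equiv s}|y_k|\ge R/(2\sqrt N)$. For that parity,

$$\varepsilon\ge F(\hat x)\ge\frac{c_1}{40}\sum_{i\in I_s}W_i(\tau).\qquad∎$$

### C.2 Communication With Subquadratically Many Bits

The next proof adapts the pointer-chasing argument of Nisan & Wigderson (1993) to orthogonal matrices.

**Lemma 5.** *In the local regime, if $\delta_{ij}\ge\tau$ for all $i\in I_0$ and $j\in I_1$, then*

$$\min_{s\in\{0,1\}}\sum_{i\in I_s}L_iR^2\tau^2/T^2\le C\varepsilon.$$

*Proof.* **Construction.** Let $N=\lfloor T/\tau\rfloor+2$, $d=Nm$ and $\beta=R/\sqrt N$. Write $x=(x_1,\dots,x_N)$ with $x_k\in\mathbb R^m$. Fix a unit vector $v_0$ and put $x_0=\beta v_0$.

Give orthogonal matrices $U_1,\dots,U_N$ alternately to the two sets, with $U_N$ going to a set that does not contain the output node. A node $i\in I_s$ holds

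$$f_i(x)=\frac{L_i}4\sum_{k:\ I_s\text{ holds }U_k}\|x_k-U_kx_{k-1}\|^2,$$

and other nodes hold zero. Assumption 1 is satisfied and $\min_XF=0$. Let $u=U_N\cdots U_1v_0$. If $\|\hat x_N-\beta u\|\ge\beta/2$, the triangle inequality and Cauchy–Schwarz give

$$F(\hat x)\ge\frac{R^2}{16N^2}\min_s\sum_{i\in I_s}L_i.$$

Since $N\le3T/\tau$, it suffices to find such an input.

Regard the two sets as two parties. After each slot, they exchange the logs of the messages that their nodes sent in it. By the distance assumption, a party's log is a function of its own matrices and the earlier exchanges. Each log takes at most $2^B$ values, with $B=o(m^2)$. After $N-1$ exchanges, the party without $U_N$ can compute $\hat x$.

**Rich sets.** Let $\eta=1/(6N)$ and $r=\lfloor\eta^2m/8\rfloor$, with $m$ large. Let $\mathcal N$ be an $\eta$-net of the unit sphere with $|\mathcal N|\le(3/\eta)^m$. Let $\pi$ round to a nearest net point, and set $v_k=\pi(U_kv_{k-1})$. Call $\mathcal V\subseteq\mathcal N$ *$\lambda$-rich* if, for every subspace of dimension less than $r$, some point of $\mathcal V$ is at distance at least $\lambda$ from it.

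We use Lévy's inequality (Ledoux, 2001): a $1$-Lipschitz function on the unit sphere of $\mathbb R^l$ exceeds its mean by $t$ with probability at most $e^{-clt^2}$, for an absolute $c>0$. Let $\zeta$ be a uniform unit vector in a subspace of dimension at least $m/2$, and let $\Pi$ be an orthogonal projection of rank at most $r$. Then $\mathbb E\|\Pi\zeta\|\le\eta/2$, so

$$\Pr(\|\Pi\zeta\|>\eta)\le e^{-c_2\eta^2m}\tag{10}$$

for an absolute $c_2>0$.

**Induction.** Measure each party's inputs by outer Haar measure, and put $p_k=(2^{B+1}r|\mathcal N|)^{-k}=e^{-o(m^2)}$. We claim that for $k=1,\dots,N$ there is a product set $\mathcal A\times\mathcal A'$ of inputs, with $\mathcal A$ belonging to the holder of $U_k$, such that:

1. the first $k-1$ exchanges and $v_0,\dots,v_{k-1}$ are constant on it;
2. $\mathcal A'$ has measure at least $p_k$;
3. the values of $v_k$ whose preimage in $\mathcal A$ has measure at least $p_k$ form a $(1-2k\eta)$-rich set $\mathcal V$.

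For $k=1$, take all inputs. The values outside $\mathcal V$ have total probability at most $1/2$, so (10) shows that $\mathcal V$ is $(1-2\eta)$-rich.

For the inductive step, let $\lambda=1-2k\eta$. Shrink $\mathcal A'$ to a set of measure at least $2^{-B}p_k$ on which its $k$th log is constant. Choose $v^1,\dots,v^r\in\mathcal V$, each at distance at least $\lambda$ from the span of its predecessors. Let $\mathcal V^j$ be the set of values of $\pi(U_{k+1}v^j)$ whose preimage in $\mathcal A'$ has measure at least $p_{k+1}$. By a union bound, the event

$$\pi(U_{k+1}v^j)\in\mathcal V^j\quad\text{for all }j\tag{11}$$

has measure at least $2^{-B-1}p_k=e^{-o(m^2)}$.

Suppose no $\mathcal V^j$ is $(\lambda-2\eta)$-rich. Then there are fixed subspaces $E_j$ of dimension less than $r$ such that (11) implies $\operatorname{dist}(U_{k+1}v^j,E_j)<\lambda-\eta$ for all $j$.

Under Haar measure, condition on the images of $v^1,\dots,v^{j-1}$. Then $U_{k+1}v^j=w+\lambda'\zeta$, where $w$ is fixed, $\lambda'\ge\lambda$, and $\zeta$ is as in (10). If $\Pi$ projects onto $E_j+\mathbb Rw$, the distance to $E_j$ is at least $\lambda-\|\Pi\zeta\|$. So (11) has probability at most $e^{-c_2\eta^2mr}$, a contradiction for large $m$.

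Choose $j$ with $\mathcal V^j$ rich. Restrict $\mathcal A$ to the preimage of $v^j$, and then to a set of measure at least $2^{-B}p_k$ on which its $k$th log is constant. Swapping the roles of the parties gives the claim for $k+1$.

**Conclusion.** At $k=N$, fix any input in $\mathcal A'$. This fixes $\hat x$. Some input in $\mathcal A$ has $\operatorname{dist}(v_N,\mathbb R\hat x_N)\ge1-2N\eta$. Since $\|v_N-u\|\le N\eta$, we get

$$\|\hat x_N-\beta u\|\ge\beta(1-3N\eta)=\beta/2.\qquad∎$$

### C.3 Finding a Hub

Let $\lambda=1+\log_2n$. The next proof uses ball growing (Awerbuch, 1985).

**Lemma 6.** *Let $W_i:[0,T]\to[0,\infty)$ be nondecreasing, with $W_i(\tau)\le L_iR^2\tau^2/T^2$ and $W_i(\tau)\le12W_i(\tau/2)$. Let $\varepsilon'\ge\varepsilon$, and let $\tau$ range over $T,T/2,T/4,\dots$.*

*(a) If $t_i\in[0,T]$ and $\sum_{i:t_i\ge\tau}W_i(\tau)\le\varepsilon'$ for all $\tau$, then $\sum_iW_i(t_i)\le C\Lambda\varepsilon'$.*

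*(b) Suppose that for all $\tau$, of any two sets at distance at least $\tau$, one has total weight $\sum W_i(\tau)$ at most $\varepsilon'$. Then some node $o$ satisfies $\sum_iW_i(\delta_{io}/(4\lambda))\le C\Lambda\varepsilon'$.*

*Proof.* (a) Nodes with $\tau\le t_i<2\tau$ contribute at most $12\varepsilon'$. After $O(\Lambda)$ scales we have $LR^2\tau^2/T^2\le\varepsilon$, and all remaining nodes together contribute at most $\varepsilon$.

(b) Fix $\tau$. While positive weight remains, pick the heaviest remaining node. Take the least integer $l\ge0$ such that the remaining weight within distance $(l+1)\tau$ of it is at most twice that within distance $l\tau$. Then $l\le\log_2n$. Call the remaining nodes of the inner ball a cluster, and delete the outer ball.

The clusters are more than $\tau$ apart. Divide them greedily into two families whose weights differ by at most the weight of the heaviest cluster. The lighter family weighs at most $\varepsilon'$, so all clusters other than the heaviest weigh at most $2\varepsilon'$ together. Hence some ball $\mathcal B_\tau$ of radius $\lambda\tau$ misses weight at most $4\varepsilon'$.

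Let $\tau_*$ be the smallest scale with total weight above $8\varepsilon'$, and let $o$ be the center of $\mathcal B_{\tau_*}$. If there is no such scale, take any $o$. For $\tau\ge\tau_*$, the ball $\mathcal B_{\tau_*}$ has weight above $4\varepsilon'$ at scale $\tau$, so it meets $\mathcal B_\tau$. Thus $\mathcal B_\tau$ lies within distance $3\lambda\tau$ of $o$.

At every scale, the nodes with $\delta_{io}\ge4\lambda\tau$ therefore weigh at most $8\varepsilon'$. Apply (a) with $t_i=\delta_{io}/(4\lambda)$, which is at most $T$ by (9). ∎

### C.4 Completion of the Proof

The score $e_i(a,b;T)$ depends only on $a/T$ and $b/T$ and is nondecreasing in both. For $q\ge1$,

$$e_i(a,b;qT)\le e_i(a,b;T)/q^2.\tag{12}$$

The weights $W_i$ of Section C.1, with $W_i(0)=0$, satisfy the conditions of Lemma 6. Apply Lemma 4 with $I_0=I_1=\{i:a_i\ge\tau\}$, and then Lemma 6(a). In both regimes,

$$\sum_ie_i(a_i,b_i;T)=\sum_iW_i(a_i)\le C\Lambda\varepsilon.\tag{13}$$

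**Theorem 1.** By (12) and (13), $\mathcal T_{\rm comp}\le C\sqrt\Lambda\,T$. Apply Lemma 5 and Lemma 6(b) to the weights $L_iR^2\tau^2/T^2$. They give a node $o$ with

$$R^2\sum_iL_i\delta_{io}^2\le C\lambda^2\Lambda\varepsilon T^2.$$

With (9), this gives $\mathcal T_{\rm comm}\le C\Lambda^{3/2}T$.

**Theorem 2.** Lemma 4, Lemma 6(b) and (13) give a node $o$ such that $t_i=\max\{a_i,\delta_{io}/(4\lambda)\}$ satisfies $\sum_iW_i(t_i)\le C\Lambda\varepsilon$. We have $a_i+\delta_{io}\le5\lambda t_i$ and $b_i+\delta_{io}\le5\lambda\max\{t_i,b_i\}$. Therefore

$$\sum_ie_i(a_i+\delta_{io},\,b_i+\delta_{io};\,5\lambda T)\le C\Lambda\varepsilon.$$

By (12), $\mathcal T_{\rm sh}\le C\Lambda^{3/2}T$.

Taking the infimum over achievable $T$ completes both proofs. ∎
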